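# Identification and Inference with Weak Shadow Variables: An Elimination Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the decision to report an outcome depends on the outcome itself, the data need not determine its mean. Chen, Simchi-Levi, and Xiong (2026) show that, given a proxy excluded from the response mechanism, the sharp bounds on the mean are the expected values of two conditional linear programs. We give a short, self-contained proof of this theorem for arbitrary covariates. The model says that one column of a two-column probability table is a multiple of the other, which yields validity and sharpness together. Eliminating one variable at a time then produces measurable optimizers. The same elimination step also proves their estimation and subsampling theorems, under weaker tuning conditions and without perturbation theory for optimization problems.

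**Key words:** partial identification; missing not at random; shadow variables; linear programming; Fourier–Motzkin elimination

## 1. Introduction

Customers who leave ratings, and survey participants who report their incomes, often differ from those who do not. An analyst may nevertheless have a proxy for every unit, such as a language model's assessment of a service conversation. Chen, Simchi-Levi, and Xiong (2026), henceforth CSX, call the proxy a *weak shadow variable* if it is independent of the response decision given the outcome and covariates.

The main theorem of CSX, their Theorem 1, describes exactly which population means such a proxy leaves possible. They form an interval, whose endpoints are found by solving two linear programs (LPs) at each covariate value and averaging. Their Theorems 3 and 4 show how to estimate the endpoints and construct confidence intervals.

In this paper, we derive all three theorems from one elementary fact. The lexicographically smallest nonnegative solution of a system of linear inequalities can be computed by finitely many arithmetic operations and sign tests. It is therefore measurable in the coefficients, which is what identification needs. It is also a rational function along a short initial piece of any ray, which is what inference needs.

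### 1.1. Main Contributions

First, we simplify the proof of the identification theorem. The argument of CSX is already short, and we keep their odds variables. They derive the LP by inverse probability weighting, verify a separate converse construction, prove sharpness within each stratum, and then paste the strata together with a second convexity argument. We use one equivalence and one line segment. Their pasting step also presumes that optimizers can be chosen measurably. We prove this by a short induction, without a selection theorem or the theory of basic feasible solutions.

Second, we reuse that induction for estimation and inference. CSX obtain the limit law by dualizing the penalized LP, compactifying the dual, checking a Slater condition, and applying a perturbation theorem of Shapiro (1991). We replace this chain by the fact that a bounded rational function has a one-sided limit. Their certification lemma and exact-penalty argument reduce to one inequality, and no upper bound on the growth of the candidate radii is needed.

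Our proofs invoke no result of CSX, and use only textbook probability. We do not revisit their sensitivity analysis, or their LP representation of the directional derivative, which the three theorems do not require.

### 1.2. Related Work

The model, the LPs, the estimator, and the theorems are due to CSX, whose proofs are the only earlier ones we know. The underlying linear equation for inverse response probabilities appears in d'Haultfœuille (2010), who also relates its solvability to compatibility with the data. Miller and Futoma (2023) observe that the exclusion restriction is the label-shift assumption. Our proportional columns are a finite form of that observation.

Our elimination lemma connects to the literature on LPs with varying coefficients. Measurability of their optimal values is classical. Heilmann (1977) derives it from a general selection theorem, and Ji, Lei, and Spector (2023) choose conditional optimizers among basic feasible solutions. We use Fourier–Motzkin elimination instead (see Schrijver 1986, Section 12.2). The local rationality of parametric LP solutions is due to Jeroslow (1973), who uses a simplex method over rational functions. Directional differentiability of Lipschitz semialgebraic functions is also known (see Bolte, Daniilidis, and Lewis 2009). These ingredients are not new. Our contribution is to show that a single induction supplies all the parametric LP theory this model needs.

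On the statistical side, Voronin (2025) studies penalized estimators of LP values, and Budanova and Mbakop (2026) construct confidence intervals by testing feasibility. Our final subsampling step is the argument of Politis and Romano (1994), with the blocking device of Hoeffding (1963). We include it for completeness.

Section 2 gives the model and the elimination lemma. Sections 3 and 4 state the identification and inference results, and Section 5 concludes. Appendix A contains all proofs.

## 2. Problem Setup

Let $Y\in[M]=\{1,\dots,M\}$ be the outcome and $R\in\{0,1\}$ the response indicator. The proxy $F$ takes values in a finite set $\mathcal F$, and the covariate $X$ in an arbitrary measurable space. We observe $(X,F,R,RY)$, and the target is $\theta=\mathbb E[Y]$.

**Assumption 1 (Weak Shadow Variable).** $F\perp\!\!\!\perp R\mid Y,X$, and $\mathbb P(R=1\mid Y,X)>0$ almost surely.

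Both conditions belong to the model of CSX. The first is their Assumption 1, and they impose the second by restricting response probabilities to $(0,1]$. Remark 1 shows that it is needed.

A law $Q$ of $(X,F,Y,R)$ is *compatible* if it satisfies Assumption 1 and gives $(X,F,R,RY)$ its observed distribution. The *sharp identification region* is
$$\Theta=\{\mathbb E_Q[Y]: Q\text{ is compatible}\}.$$
The observed distribution consists of the law of $X$ and the vectors
$$\mathbf a_{x,y}=\big(\mathbb P(R=1,F=f,Y=y\mid X=x)\big)_{f\in\mathcal F},\qquad \boldsymbol\beta_x=\big(\mathbb P(R=0,F=f\mid X=x)\big)_{f\in\mathcal F}.$$
We fix measurable versions of these vectors, and write $A_x=[\mathbf a_{x,1},\dots,\mathbf a_{x,M}]$ and $D=\operatorname{diag}(1,\dots,M)$. Statements about $x$ are understood to hold outside a null set.

### 2.1. Solving Linear Inequalities by Elimination

Call a map between Euclidean spaces *explicit* if each output is built from the inputs and real constants by finitely many sums, products, reciprocals (with $1/0:=0$), and sign tests $u\mapsto\mathbb 1\{u>0\}$. For example, $\max(u,v)=v+(u-v)\mathbb 1\{u-v>0\}$ is explicit. Explicit maps are Borel measurable and closed under composition.

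**Lemma 1.** *For each $k$ and $d$ there is an explicit map $\sigma$ with the following property. Whenever $C\in\mathbb R^{k\times d}$, $\mathbf u\in\mathbb R^k$, and the system $C\mathbf z\ge\mathbf u$, $\mathbf z\ge\mathbf 0$ is solvable, $\sigma(C,\mathbf u)$ is its lexicographically smallest solution. In particular, $\sigma(C,\mathbf u)$ minimizes $z_1$.*

The lemma also covers equality constraints, since each is a pair of inequalities.

## 3. Partial Identification with Weak Shadow Variables

Define the feasible set and objective
$$\mathcal W_x=\{\mathbf w\ge\mathbf 0: A_x\mathbf w=\boldsymbol\beta_x\},\qquad \mu_x(\mathbf w)=\mathbf 1^\top A_xD(\mathbf w+\mathbf 1),$$
and the two LP values
$$\theta_{x,\min}=\min_{\mathbf w\in\mathcal W_x}\mu_x(\mathbf w),\qquad \theta_{x,\max}=\max_{\mathbf w\in\mathcal W_x}\mu_x(\mathbf w).\tag{1}$$

**Theorem 1 (CSX, Theorem 1).** *Under Assumption 1, the optima in (1) are attained and are measurable in $x$, and*
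$$\Theta=\big[\mathbb E[\theta_{X,\min}],\ \mathbb E[\theta_{X,\max}]\big].$$
*If $A_x$ has full column rank for almost every $x$, then $\theta$ is point identified.*

Independence is ordinarily a quadratic restriction on a probability table. Here the table of $(F,R)$ at a given $(x,y)$ has two columns, and the respondent column is known. The restriction is therefore linear, and it leaves one free multiplier $w_x(y)$. The proof is in Appendix A.1.

**Remark 1 (Positivity).** Positivity is automatic when $A_x$ has no zero column, but it cannot be dropped in general. Take $M=2$, constant $X$ and $F$, and $\mathbb P(R=1,Y=1)=\mathbb P(R=0)=1/2$. Both LPs have value $1$. Yet giving every nonrespondent the outcome $2$ respects the exclusion restriction and yields mean $3/2$.

## 4. Estimation and Inference in Finite Samples

As in CSX, we now fix a stratum and drop the index $x$. Write $\eta=(A,\boldsymbol\beta)$ for arbitrary real coefficients and $\mathbf c=DA^\top\mathbf 1$. A subscript $0$ marks population values. We treat the lower endpoint $\theta_{\min}$. The proofs do not use the entries of $D$, so replacing $D$ by $-D$ treats the upper endpoint.

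**Assumption 2.** The observations are i.i.d., and the estimator $\hat\eta_n$ satisfies $\tau_n(\hat\eta_n-\eta_0)\to_d G$ for some $\tau_n\to\infty$ and some random vector $G$.

### 4.1. The Localized Penalized Estimator

For $K>0$, CSX define a penalized value and a certification gap by
$$B_K(\eta)=\mathbf 1^\top AD\mathbf 1+\min_{\mathbf w\in[0,K]^M}\big\{\mathbf c^\top\mathbf w+K\|A\mathbf w-\boldsymbol\beta\|_1\big\},$$
$$\Gamma_K(\eta)=\min_{\substack{\mathbf w\in[0,K]^M\\ \|\boldsymbol\lambda\|_\infty\le K}}\big\{\mathbf c^\top\mathbf w-\boldsymbol\beta^\top\boldsymbol\lambda+2K\|A\mathbf w-\boldsymbol\beta\|_1+2K\|[A^\top\boldsymbol\lambda-\mathbf c]_+\|_1\big\}.$$
Fix radii $0<L_1\le L_2\le\cdots$ tending to infinity, and tolerances $\delta_n>0$. Let $\widehat K_n$ be the first of $L_1,\dots,L_n$ with $\Gamma_{L_j}(\hat\eta_n)\le\delta_n$, or $L_n$ if there is none. The estimator and the population radius are
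$$\hat\theta_{\min}=B_{\widehat K_n}(\hat\eta_n),\qquad K_*=\min\{L_j:\Gamma_{L_j}(\eta_0)=0\}.$$
As usual, a *primal-dual optimal pair* for the population LP is a solution of
$$\mathbf w\ge\mathbf 0,\qquad A_0\mathbf w=\boldsymbol\beta_0,\qquad A_0^\top\boldsymbol\lambda\le\mathbf c_0,\qquad \mathbf c_0^\top\mathbf w=\boldsymbol\beta_0^\top\boldsymbol\lambda.\tag{2}$$

**Theorem 2 (CSX, Theorem 3 and the limit law in Proposition 4).** *Suppose that Assumption 2 holds, a primal-dual optimal pair exists, $\delta_n\to0$, and $\tau_n\delta_n\to\infty$. Then $K_*$ is finite and $\mathbb P(\widehat K_n=K_*)\to1$. The map $B_{K_*}$ has a Hadamard directional derivative $B'$ at $\eta_0$, and*
$$\tau_n(\hat\theta_{\min}-\theta_{\min})\to_d B'(G).$$
*In particular, $\hat\theta_{\min}-\theta_{\min}=O_p(\tau_n^{-1})$.*

In place of $\tau_n\delta_n\to\infty$, CSX require $L_n^2/\tau_n\to0$ and $\tau_n\delta_n/L_n^2\to\infty$. The weaker condition suffices because only finitely many candidates come before $K_*$.

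### 4.2. Subsampling Inference

For $S\subseteq[n]$ of size $m$, let $\hat\eta_{m,S}$ be the estimator computed from the observations in $S$. Define
$$\hat J(t)=\binom nm^{-1}\sum_{|S|=m}\mathbb 1\big\{\tau_m\big(B_{\widehat K_n}(\hat\eta_{m,S})-\hat\theta_{\min}\big)\le t\big\}.$$
Let $J$ be the distribution function of $B'(G)$. For $\gamma\in(0,1)$, put $q(\gamma)=\inf\{t:J(t)\ge\gamma\}$, and define $\hat q(\gamma)$ from $\hat J$ in the same way.

**Theorem 3 (CSX, Theorem 4).** *In the setting of Theorem 2, let $m\to\infty$, $m/n\to0$, and $\tau_m/\tau_n\to0$.*

*(a) $\hat J(t)\to_P J(t)$ whenever $J$ is continuous at $t$.*

*(b) If $J(q(\gamma)-\varepsilon)<\gamma<J(q(\gamma)+\varepsilon)$ for all $\varepsilon>0$, then $\hat q(\gamma)\to_P q(\gamma)$.*

*(c) If, for both $\gamma=\alpha/2$ and $\gamma=1-\alpha/2$, the condition in (b) holds and $J$ is continuous at $q(\gamma)$, then*
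$$\mathbb P\Big(\hat\theta_{\min}-\tau_n^{-1}\hat q(1-\alpha/2)\le\theta_{\min}\le\hat\theta_{\min}-\tau_n^{-1}\hat q(\alpha/2)\Big)\to1-\alpha.$$

## 5. Conclusion

The weak-shadow-variable bounds are sharp because the model says exactly that each nonrespondent column is a nonnegative multiple of the corresponding respondent column. Two regularity questions remain, measurability across covariates and differentiability under sampling error. One elimination lemma answers both, with no condition on rank or on uniqueness of the optimizer.

## Appendix A. Proofs

### A.1. Proofs for Identification Results

#### A.1.1. Proof of Lemma 1

We induct on $d$, the case $d=0$ being trivial. Write $\mathbf z=(\mathbf z',s)$. Write the rows of $C\mathbf z\ge\mathbf u$, together with the row $s\ge0$, as $p_is\ge r_i(\mathbf z')$ with $r_i$ affine. The rows with $p_i>0$ say that
$$s\ge\ell(\mathbf z'):=\max_{i:\,p_i>0}r_i(\mathbf z')/p_i,$$
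and the other rows remain true when $s$ decreases. Hence $\mathbf z'\ge\mathbf 0$ extends to a solution exactly when $s=\ell(\mathbf z')$ works, that is, when
$$p_j\,r_i(\mathbf z')/p_i\ge r_j(\mathbf z')\qquad\text{for all }i,j\text{ with }p_i>0\ge p_j.$$
Using sign tests, replace each unused term of the maximum by $0$ (harmless, since $\ell\ge0$) and each unused pair $(i,j)$ by the row $0\ge0$. Then $\ell$ is explicit, and the last display is a system of fixed size in $d-1$ unknowns with explicit coefficients. By induction, its lexicographically smallest nonnegative solution $\mathbf z'$ is explicit. Take $\sigma=(\mathbf z',\ell(\mathbf z'))$. ∎

#### A.1.2. Proof of Theorem 1

A law $Q$ with the observed law of $X$ and the observed $A_x$ is determined by the vectors $\mathbf b_{x,y}=(Q(R=0,F=f,Y=y\mid X=x))_{f\in\mathcal F}$. Given $X=x$ and $Y=y$, the distribution of $(F,R)$ is proportional to the table $[\mathbf a_{x,y},\mathbf b_{x,y}]$. Independence says that the two columns are linearly dependent. Positivity says that the second vanishes whenever the first does. Thus Assumption 1 is equivalent to
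$$\mathbf b_{x,y}=w_x(y)\,\mathbf a_{x,y}\quad\text{with }w_x(y)\ge0,\tag{3}$$
where we may take the measurable choice $w_x(y)=\mathbf 1^\top\mathbf b_{x,y}/\mathbf 1^\top\mathbf a_{x,y}$, with $0/0:=0$.

For any measurable $\mathbf w_x\ge\mathbf 0$, the vectors (3) sum over $y$ to the observed $\boldsymbol\beta_x$ exactly when $\mathbf w_x\in\mathcal W_x$. In that case the tables have total mass $\mathbf 1^\top A_x\mathbf 1+\mathbf 1^\top\boldsymbol\beta_x=1$, so they define a law, and its conditional mean is $\mu_x(\mathbf w_x)\in[1,M]$. Therefore
$$\Theta=\big\{\mathbb E[\mu_X(\mathbf w_X)]:\ x\mapsto\mathbf w_x\in\mathcal W_x\text{ is measurable}\big\}.\tag{4}$$

The true law is compatible, so $\mathcal W_x\ne\emptyset$. Apply Lemma 1 to $\mathbf z=(v,\mathbf w)$ with the constraints $A_x\mathbf w=\boldsymbol\beta_x$ and $v=\mu_x(\mathbf w)$. This gives a measurable minimizer $\mathbf w_x^-$ in (1). Using $v=M-\mu_x(\mathbf w)$ instead gives a measurable maximizer $\mathbf w_x^+$.

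Every element of (4) lies between $\mathbb E[\theta_{X,\min}]$ and $\mathbb E[\theta_{X,\max}]$, and the choices $(1-t)\mathbf w_x^-+t\mathbf w_x^+$, $t\in[0,1]$, attain the whole interval. If $A_x$ has full column rank, then $\mathbf w_x^-=\mathbf w_x^+$, and the interval is a point. ∎

### A.2. Proofs for Estimation and Inference Results

#### A.2.1. Proof of Theorem 2

For fixed $K$, the objectives defining $B_K$ and $\Gamma_K$ are Lipschitz in $\eta$, uniformly over their compact boxes. Hence $B_K$ and $\Gamma_K$ are Lipschitz.

*The population radius.* At $\eta_0$, every $\mathbf w\in[0,K]^M$ and $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|_\infty\le K$ satisfy
$$\underbrace{\mathbf c_0^\top\mathbf w+K\|A_0\mathbf w-\boldsymbol\beta_0\|_1}_{U(\mathbf w)}\ \ge\ \mathbf c_0^\top\mathbf w+\boldsymbol\lambda^\top(\boldsymbol\beta_0-A_0\mathbf w)\ \ge\ \underbrace{\boldsymbol\beta_0^\top\boldsymbol\lambda-K\|[A_0^\top\boldsymbol\lambda-\mathbf c_0]_+\|_1}_{V(\boldsymbol\lambda)}.$$
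The objective of $\Gamma_K(\eta_0)$ is the sum of $U-V$ and the two penalty terms displayed, all three of which are nonnegative. So $\Gamma_K(\eta_0)\ge0$, with equality exactly when the box contains a solution of (2). In particular, $K_*$ is finite.

Take such a solution $(\mathbf w,\boldsymbol\lambda)$ for $K=K_*$. Since $U(\mathbf w)=V(\boldsymbol\lambda)$, the minimum of $U$ over the box is $\mathbf c_0^\top\mathbf w$. Also, every feasible $\mathbf w'$ in the population LP has $\mathbf c_0^\top\mathbf w'\ge\boldsymbol\lambda^\top A_0\mathbf w'=\mathbf c_0^\top\mathbf w$. Writing $B=B_{K_*}$, we conclude that $B(\eta_0)=\theta_{\min}$.

*The selected radius.* Let $j_*$ be the first index with $L_{j_*}=K_*$. For each of the finitely many $j\le j_*$,
$$\Gamma_{L_j}(\hat\eta_n)=\Gamma_{L_j}(\eta_0)+O_p(\tau_n^{-1}).$$
With probability tending to one, every $j<j_*$ fails the selection test because $\delta_n\to0$, and $j_*$ passes because $\tau_n\delta_n\to\infty$. Thus $\mathbb P(\widehat K_n=K_*)\to1$.

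*The derivative.* Apply Lemma 1 to the following system in $(v,\mathbf w,\mathbf r)\ge\mathbf 0$:
$$v\ge1-\theta_{\min}+\mathbf 1^\top AD(\mathbf w+\mathbf 1)+K_*\mathbf 1^\top\mathbf r,\qquad -\mathbf r\le A\mathbf w-\boldsymbol\beta\le\mathbf r,\qquad \mathbf w\le K_*\mathbf 1.$$
The system is always solvable, and its least $v$ is $\max\{0,\,1+B(\eta)-B(\eta_0)\}$. Hence $B$ agrees with an explicit function near $\eta_0$.

Fix a direction $h$. Along $\eta_0+th$, every explicit function agrees with a rational function of $t$ on some interval $(0,\varepsilon)$. Indeed, this holds for inputs and constants. The four operations preserve it, because a rational function is either identically zero or of one strict sign on some such interval. Therefore
$$g_t(h)=\frac{B(\eta_0+th)-B(\eta_0)}{t}$$
is rational in $t$ for small $t>0$. It is bounded because $B$ is Lipschitz, so it has a finite limit $B'(h)$ as $t\downarrow0$.

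*The limit law.* The functions $g_t$ share the Lipschitz constant of $B$. Hence $B'$ is Lipschitz and $g_t\to B'$ uniformly on compact sets, which gives Hadamard directional differentiability. The vectors $G_n=\tau_n(\hat\eta_n-\eta_0)$ are tight, so the continuous mapping theorem yields
$$\tau_n\big(B(\hat\eta_n)-\theta_{\min}\big)=g_{1/\tau_n}(G_n)=B'(G_n)+o_p(1)\to_d B'(G).\tag{5}$$
Finally, $\hat\theta_{\min}=B(\hat\eta_n)$ with probability tending to one. ∎

#### A.2.2. Proof of Theorem 3

(a) Put $I_S(t)=\mathbb 1\{\tau_m(B(\hat\eta_{m,S})-\theta_{\min})\le t\}$, and let $H_n(t)$ be its average over all $S$ of size $m$. By (5), $\mathbb E[H_n(t)]\to J(t)$ at each continuity point of $J$.

Let $k=\lfloor n/m\rfloor$. By symmetry, $H_n(t)$ is also the average of $k^{-1}\sum_{i=1}^kI_{S_i}(t)$ over all $k$-tuples of disjoint sets of size $m$. Each such mean of independent indicators has variance at most $1/(4k)$, and hence so does $H_n(t)$. Since $k\to\infty$, we obtain $H_n(t)\to_P J(t)$.

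On the event $\widehat K_n=K_*$, we have $\hat J(t)=H_n(t+e_n)$, where
$$e_n=\tau_m(\hat\theta_{\min}-\theta_{\min})=O_p(\tau_m/\tau_n)=o_p(1).$$
Thus, for each $\varepsilon>0$, $H_n(t-\varepsilon)\le\hat J(t)\le H_n(t+\varepsilon)$ with probability tending to one. To conclude, let $\varepsilon\downarrow0$ through values for which $J$ is continuous at $t\pm\varepsilon$.

(b) Choose continuity points $t_-<q(\gamma)<t_+$ arbitrarily close to $q(\gamma)$. By hypothesis, $J(t_-)<\gamma<J(t_+)$. By (a), the same inequalities hold for $\hat J$ with probability tending to one, and they imply $t_-\le\hat q(\gamma)\le t_+$.

(c) The coverage event is $\hat q(\alpha/2)\le\tau_n(\hat\theta_{\min}-\theta_{\min})\le\hat q(1-\alpha/2)$. By Theorem 2, part (b), Slutsky's theorem, and continuity of $J$ at the two quantiles, its probability tends to $J(q(1-\alpha/2))-J(q(\alpha/2))=1-\alpha$. ∎
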